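# Replicated Bethe Free Energy: No Computable Bound on the Number of Replicas Needed to Lower Its Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown to be undecidable whether some integer number of replicas lowers the global minimum of the replicated Bethe free energy below that of the ordinary Bethe free energy. This holds for a fixed number of Ising spins with many-spin interactions and strictly positive rational Boltzmann weights. Each Diophantine equation is encoded in a system whose threshold number of replicas is determined, up to a constant factor, by the coefficients and the smallest solution. Below the threshold, the unique minimizer is a product of belief propagation solutions and is badly wrong at every spin. Beyond a constant multiple of the threshold, every minimizer is accurate at every spin, on average over the replicas. Hence no computable rule can always supply enough replicas.

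**Keywords:** survey propagation, belief propagation, Bethe approximation, replica method, undecidability

Variational principles are a main tool for understanding message-passing algorithms. The fixed points of belief propagation (BP) are stationary points of the Bethe free energy [1]. Kabashima [2] derived survey propagation (SP) [3] from the Bethe free energy of $x$ replicas of a fixed system, by assuming replica symmetry and continuing to real $x$. He pointed out that replication may improve the approximation, and that a principle for choosing $x$ may be difficult to deduce from this framework.

This Letter proves a strong form of both observations, for integer $x$ and global minima. Replication can turn nearly useless marginals into nearly exact ones, but the number of replicas required has no computable bound.

The closest earlier results are of two kinds. For the Bethe approximation, Vontobel [4] expressed the minimum through graph covers, and Mori [5] related this view to the replica method. Watanabe [6] showed that families of BP fixed points of pairwise Ising models can form surfaces of any genus. For other quantities defined through many copies of a system, there are examples in which a gain is delayed for any prescribed number of copies [7,8]. Those examples grow with the prescribed number and do not establish undecidability. Here the interaction graph is fixed and only the weights vary. To our knowledge, no undecidability result has been published for the replicated Bethe free energy.

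It suffices to consider $N$ Ising spins $\boldsymbol S\in\{+1,-1\}^N$ and two cliques $\mu=\pm$, each containing every spin:

$$P(\boldsymbol S)=Z^{-1}\psi_+(\boldsymbol S)\psi_-(\boldsymbol S).\tag{1}$$

The weights $\psi_\pm$ are called evidences. The beliefs $b_\pm$ are distributions of the replicas $(\boldsymbol S^1,\dots,\boldsymbol S^x)$. For each spin $l$, they must give the same marginal $b_l$ to $\{S_l^a\}=(S_l^1,\dots,S_l^x)$. Writing $H$ for entropy and $E_\mu$ for expectation under $b_\mu$, the functional of ref. [2] is

$$x\mathcal F_x=\sum_{\mu=\pm}\Big[-H(b_\mu)-\sum_{a=1}^xE_\mu\ln\psi_\mu(\boldsymbol S^a)+\frac12\sum_{l=1}^NH(b_l)\Big].\tag{2}$$

Let $\Phi_x$ be its minimum. We call beliefs *replica symmetric* (RS) if $b_+$ and $b_-$ are mixtures of products $\beta^{\otimes x}$. The *error* of beliefs at spin $l$ is $x^{-1}\sum_a|\langle S_l^a\rangle_{b_l}-\langle S_l\rangle_P|$.

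Let $D$ be an integer polynomial in $r$ unknowns, of degree at most $d$ in each. Let $\|D\|$ be one plus the sum of the absolute values of its coefficients. Let $h$ be the least value of $n_1\cdots n_r$ over the solutions of $D(n_1,\dots,n_r)=0$ in positive integers, and put

$$X_D=\|D\|^2\,h^{2d+9}\ln(3h).\tag{3}$$

If there is no solution, put $h=X_D=\infty$.

**Theorem.** *Fix $r,d\ge1$ and a rational $0<\delta<1/20$. There are an integer $N$, a constant $C_0$, and an algorithm that assigns to each such $D$ a system (1) with strictly positive rational evidences. For all positive integers $x$, this system satisfies $-\ln Z<\Phi_x\le\Phi_1=0$ and the following.*

*(i) If $x\le X_D$, then $\Phi_x=0$. The unique minimizer of $\mathcal F_x$ is the $x$-fold product of the minimizer of $\mathcal F_1$, and its error is at least $1-2\delta$ at every spin.*

*(ii) If $x\ge C_0X_D$, then $\Phi_x<0$, and every minimizer has error at most $9\delta$ at every spin. Both conclusions also hold when the minimization is restricted to RS beliefs.*

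The idea is that with one replica the two cliques must agree on each magnetization, whereas with many replicas they need only agree on its distribution. This freedom lets the magnetizations run through the values of integer counters. The evidences give a small reward when the counters reach a solution of $D=0$. Keeping track of the counters costs a free energy of order $\ln(3h)/x$, and the threshold is where the reward meets this cost.

Below, $c$ and $C$ denote positive constants that depend only on $r,d,\delta$. Two small positive rationals $\epsilon$ and $\kappa_0$, on which $c$ and $C$ do not depend, are chosen last. They also depend only on $r,d,\delta$.

To construct the system, divide the spins into $k=2r+5$ groups of equal size $K$. Associate with group $i$ an angle $\xi_i\in[0,\pi/2]$, a magnetization $m_i=\cos2\xi_i$, and $u_i=\sin2\xi_i$. Fix the following constants:

- $m_*=\cos2\theta_*\in(1-\delta,1)$, with $m_*$ and $u_*=\sin2\theta_*>0$ both rational;
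- $A=1-\delta^2/4$;
- a rational $0<\omega<1/4$ with $[(1+\sqrt{1-\omega^2})/2]^k\ge A$;
- an integer $\ell\ge\max(48,1+1/\delta)$.

Of the $k$ magnetizations, two are named $w,w'$ and one is a slack variable. The other $2r+2$ define counters $y_j,y_j'$ $(j=0,\dots,r)$ through

$$y(m)=\left[\frac{m(m_*-m)}{\omega(m_*-\omega)}\right]^2.\tag{4}$$

This function vanishes at $m_*$ and maps $[0,\omega]$ increasingly onto $[0,1]$. Let $L$ be its maximum on $[-1,1]$. Put

$$s_j=y_j'(1+y_j)-y_j,\qquad Y=y_1\cdots y_r,\qquad \tilde D=\frac{Y^d}{\|D\|}D(1/y_1,\dots,1/y_r),$$

and define the polynomials

$$U=\sum_{j=0}^rs_j^2(1-s_j)^2+s_0^2\big[\tilde D^2+(Y-\ell y_0)^2\big],\qquad \Gamma=s_0\,y_0^{d+4}.\tag{5}$$

The equation $s_j=0$ is an increment, $1/y_j'=1/y_j+1$. The equation $s_j=1$ is a reset, $y_j'=1$. Thus $U$ tests $D$ when counter $0$ resets, and $\Gamma^2$ is the reward. Encoding an integer by its reciprocal in a continuous extremal problem is an idea also used by Hatami and Norine [9].

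Put $T=\ell h$. For $T<\infty$, let $\chi(y)=\min(1/y,T)$, and let $\nu(y)$ be the integer nearest to $\chi(y)$, with ties rounded up. Appendix A proves the following fact about counters. *Suppose that $y_j,y_j'\in[0,L]$ are random, and that $y_j$ and $y_j'$ have the same law for each $j$. If $T<\infty$, then*

$$E\,\Gamma^2\le(1+\delta)T^{-2d-8}q+C\|D\|^2E\,U,\qquad q=\min_{1\le n<T}\Pr[\nu(y_0)=n],\tag{6}$$

$$\Pr\big[|\chi(y_0)-\nu(y_0)|>1/6\big]\le CT^7E\,U.\tag{7}$$

*If $T=\infty$, then (6) holds without the term containing $q$.*

Next, set $B=\prod_i(1+u_i)/2$ and $V=1-\prod_i\cos^2(\xi_i-\theta_*)$, and define

$$R_\pm=(w-m_*)^2\big[(B-A)^2+(w'\mp w)^2\big]+(w^2-\omega^2)^2V.\tag{8}$$

The zeros of $R_\pm$ are of two types. One is the *polarized point*, where all $\xi_i=\theta_*$. The others satisfy $|w|=\omega$, $w'=\pm w$ and $B=A$. At these, $u_i\ge2A-1$ and hence $|m_i|\le\delta$ for all $i$. The polarized point is the only common zero of $R_+$ and $R_-$.

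Let $U_+=U$ and $\Gamma_+=\Gamma$, and obtain $U_-,\Gamma_-$ by interchanging every $y_j$ with $y_j'$. Define

$$Q_\pm=R_\pm+U_\pm,\qquad p_\pm(\xi)=1-\epsilon\big(Q_\pm-\kappa\Gamma_\pm^2\big),\qquad\kappa=\kappa_0/\|D\|^2.\tag{9}$$

These functions are realized by evidences as follows. For spin angles $\theta\in[0,\pi/2]^N$, write

$$\Psi_\mu(\theta)=\sum_{\boldsymbol S}\psi_\mu(\boldsymbol S)\prod_l\sqrt{\frac{1+S_l\cos2\theta_l}{2}}.\tag{10}$$

Let $\xi(\theta)$ list the angles of the first spins of the groups. Let $\Delta(\theta)$ be the sum of $(\theta_l-\xi_i(\theta))^2$ over all groups $i$ and spins $l$ in group $i$. Call $\boldsymbol S$ *even* if each group has an even number of negative spins. Appendix B constructs, for an even $K\ge8$ depending only on $r,d,\delta$, strictly positive rational evidences with three properties.

**(a)** $\psi_\mu$ is symmetric within each group, and $\Psi_\mu(\theta)=p_\mu(\xi(\theta))$ when $\Delta(\theta)=0$.

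**(b)** $\psi_\mu\ge c$ on even configurations, $\ln Z>1/2$, and $|\langle S_l\rangle_P|\le\delta$ for all $l$.

**(c)** For all $\theta,\vartheta\in[0,\pi/2]^N$, with $\xi=\xi(\vartheta)$,

$$-\ln\Psi_\mu(\theta)+\tfrac14|\theta-\vartheta|^2\ge\epsilon\big[\tfrac12Q_\mu(\xi)+\Delta(\vartheta)-(1+\delta)\kappa\Gamma_\mu(\xi)^2\big].\tag{11}$$

We first examine a single replica. Let $\rho_{\mu,\theta}$ be the distribution obtained by normalizing the summands of (10). Any distribution $\beta$ with magnetizations $\cos2\theta_l$ and spin marginals $\beta_l$ satisfies

$$-H(\beta)-E_\beta\ln\psi_\mu+\frac12\sum_lH(\beta_l)=\mathrm{KL}(\beta|\rho_{\mu,\theta})-\ln\Psi_\mu(\theta),\tag{12}$$

where KL is the Kullback–Leibler divergence. If $\Delta(\theta)=0$ and $l$ belongs to group $i$, differentiating (10) and using (a) gives

$$\langle S_l\rangle_{\rho_{\mu,\theta}}=m_i-\frac{u_i}{K}\frac{\partial\ln p_\mu}{\partial\xi_i}.\tag{13}$$

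At the polarized point, $Q_\mu=\Gamma_\mu=0$, so $p_\mu=1$ and $\nabla p_\mu=0$. There the two distributions $\rho_{\pm,\theta}$ have all magnetizations equal to $m_*$. Their $x$-fold products are admissible beliefs, which we call the *polarized beliefs*. They have $\mathcal F_x=0$ by (12), and error at least $1-2\delta$ by (b).

We now bound $\mathcal F_x$ from below for arbitrary beliefs. Let $\cos2\vartheta_l^a$ be the conditional mean of $S_l^a$ given $S_l^1,\dots,S_l^{a-1}$. The law of $\vartheta_l^a$ is determined by $b_l$, so it is the same in both cliques. Write $\xi^a=\xi(\vartheta^a)$.

Fix a clique $\mu$ and any function $W$ of the replicated configuration. Let $\cos2\theta_l^a$ be the conditional mean of $S_l^a$ under $b_\mu$, given $W$ and all the earlier replicas $\boldsymbol S^{<a}$. The chain rule gives

$$H(b_\mu)=H(W)+\sum_aH(\boldsymbol S^a|\boldsymbol S^{<a},W),\qquad H(b_l)=\sum_aH(S_l^a|\boldsymbol S^{<a},W)+J_l.$$

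Here $J_l$ is the sum over $a$ of the expected divergence between the spin laws with angles $\theta_l^a$ and $\vartheta_l^a$. By Jensen's inequality, each divergence is at least $-2\ln\cos(\theta_l^a-\vartheta_l^a)\ge(\theta_l^a-\vartheta_l^a)^2$. Since conditioning reduces entropy, $J_l$ is also at least the mutual information $I(\{S_l^a\};W)$.

Average these two bounds on $J_l$, and apply (12) to the conditional law of each replica. This shows that the bracket in (2) is at least

$$\sum_aE_\mu\Big[-\ln\Psi_\mu(\theta^a)+\tfrac14|\theta^a-\vartheta^a|^2\Big]+\frac14\sum_lI(\{S_l^a\};W)-H(W).\tag{14}$$

We use (14) with arbitrary $W$ in clique $+$ and constant $W$ in clique $-$, and insert (11).

To control the reward for replica $a$, choose $\mu=\pm$ with equal probabilities and sample from $b_\mu$. Read the counters from $\xi^a$, interchanging $y$ and $y'$ if $\mu=-$. In this mixture $y_j$ and $y_j'$ have the same law, so (6) applies. Denote its value of $q$ by $q_a$, and put

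$$z_a=\sum_\mu E_\mu\big[Q_\mu(\xi^a)+\Delta(\vartheta^a)\big],\qquad\gamma=2(1+\delta)^2\epsilon\kappa T^{-2d-8}.$$

For small $\kappa_0$, the last term of (6) is absorbed by the term $\frac12Q_\mu$ of (11). We obtain

$$\Lambda:=x\mathcal F_x+\gamma\sum_aq_a\ \ge\ \frac\epsilon4\sum_az_a+\frac14\sum_lI(\{S_l^a\};W)-H(W).\tag{15}$$

The entropies are taken under $b_+$, and the sum over $q_a$ is absent if $T=\infty$. Taking $W$ constant gives the first inequality below. Keeping only eight spins of any one group $G$ gives the second:

$$\Lambda\ge\frac\epsilon4\sum_az_a\ge0,\qquad \Lambda\ge H(W)-2\max_{l\in G}H(W|\{S_l^a\}).\tag{16}$$

In particular, $\Phi_x\ge-C\epsilon>-\ln Z$. The second inequality says that a label readable from every spin of a group costs at least its entropy.

To prove (i), we apply this to the value of counter $0$. For $T<\infty$, we claim that

$$q_a\le CT^7z_a+\frac{C\Lambda}{T\ln T}.\tag{17}$$

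Write $q=q_a$ and assume $q>0$. Note that $q\le1/(T-1)$. For a spin $l$ in either group of counter $0$, put $W_l=\nu(y(\cos2\vartheta_l^a))$. The law defining $q$ is the average of the laws of $W_l$ for the first spins of these two groups. Hence one of these two variables takes at least $(T-1)/2$ values with probability at least $q$ each. Call it $W$, and call its group $G$.

At most two values have probability above $1/e$, and $t\ln(1/t)$ increases on $[0,1/e]$. Therefore

$$H(W)\ge\frac T4\,q\ln\frac1q.$$

Since $\chi$ is $T^2$-Lipschitz, (7) and Markov's inequality for $\Delta$ give $\Pr[W_l\ne W]\le CT^7z_a$ under $b_+$, for all $l\in G$. If this bound is at least $q$, then (17) holds. Otherwise, since $W$ has at most $T+1$ values, Fano's inequality [10] gives

$$H(W|\{S_l^a\})\le H(W|W_l)\le q\ln(eT/q)\le3q\ln(1/q).$$

Then (16) and $T\ge48$ yield $\Lambda\ge(T/8)\,q\ln(T-1)$. This proves (17).

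Summing (17) over $a$ and using (16),

$$\gamma\sum_aq_a\le C\kappa\Lambda+\frac{C\epsilon\kappa\,x}{T^{2d+9}\ln T}\Lambda\le C\kappa_0\Big(1+\frac x{X_D}\Big)\Lambda.$$

For $x\le X_D$ and small $\kappa_0$, it follows that $x\mathcal F_x\ge\Lambda/2\ge0$. When $T=\infty$, this holds for every $x$, because then $\Lambda=x\mathcal F_x$. Thus $\Phi_x=0$.

At a minimizer we have $\Lambda=0$, so every $z_a$ vanishes. All angles $\vartheta_l^a$ within a group then agree almost surely. Taking their common value as $W$ in (16) gives $H(W)=0$. Hence $\xi^a$ is deterministic, and it is the same in both cliques. As a common zero of $R_+$ and $R_-$, it is the polarized point.

Each $b_l$ is therefore the product law with magnetization $m_*$. For fixed $b_l$, the functional (2) is strictly convex in $b_\pm$. So the polarized beliefs are the only minimizer. Since $X_D\ge1$, this includes $x=1$, and (i) is proved.

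For (ii), we construct RS beliefs that run the counters. Take a solution with $n_1\cdots n_r=h$, and set $n_0=T$. For $t\in\mathbb Z/T\mathbb Z$, let $n_j(t)\in\{1,\dots,n_j\}$ be congruent to $t$ modulo $n_j$. To each of the $2T$ labels $(t,\sigma)$, with $\sigma=\pm1$, assign one point $\xi$ for each clique:

| Clique | $y_j$ | $y_j'$ | $w$ | $w'$ |
|---|---|---|---|---|
| $+$ | $1/n_j(t)$ | $1/n_j(t+1)$ | $\sigma\omega$ | $\sigma\omega$ |
| $-$ | $1/n_j(t+1)$ | $1/n_j(t)$ | $\sigma\omega$ | $-\sigma\omega$ |

The counter magnetizations are taken in $[0,\omega]$. By the choice of $\omega$, a unique slack angle in $[0,\pi/4]$ makes $B=A$, and it is the same for both cliques. For a uniformly random label, each coordinate thus has the same law in the two cliques. At all these points $Q_\mu=0$. The reward $\Gamma_\mu^2$ equals $T^{-2d-8}$ if $t=0$ and vanishes otherwise.

At each point, give all spins of group $i$ the angle $\xi_i$, and consider $\rho=\rho_{\mu,\theta}$. Since $\nabla Q_\mu=0$, equation (13) shows that $g_l=\cos2\theta_l-\langle S_l\rangle_\rho$ satisfies $|g_l|\le C\epsilon\kappa|\Gamma_\mu|$.

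Let $\lambda$ be the uniform law on even configurations. Under $\lambda$ the spins are unbiased and pairwise independent. Consequently,

$$\beta(\boldsymbol S)=\rho(\boldsymbol S)+\lambda(\boldsymbol S)\sum_lg_lS_l$$

has total mass one and exactly the magnetizations $\cos2\theta_l$. By (b) and $|m_i|\le\delta$, we have $\rho\ge c$ on even configurations. So $\beta\ge0$ for small $\epsilon$, and

$$\mathrm{KL}(\beta|\rho)\le\sum_{\boldsymbol S}\frac{(\beta-\rho)^2}{\rho}\le C(\epsilon\kappa\Gamma_\mu)^2.$$

Since $\Psi_\mu=1+\epsilon\kappa\Gamma_\mu^2$, expression (12) is at most $-(1-\delta)\epsilon\kappa\Gamma_\mu^2$.

Let $b_\mu$ be the average of $\beta^{\otimes x}$ over the labels. These beliefs are admissible and RS. With a bar denoting the average over labels, $H(b_\mu)\ge x\overline{H(\beta)}$ and $H(b_l)\le x\overline{H(\beta_l)}+\ln2T$. Hence

$$\mathcal F_x\le-(1-\delta)f+\frac{N\ln2T}{x},\qquad f=2\epsilon\kappa T^{-2d-9}.\tag{18}$$

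For a suitable $C_0$ and all $x\ge C_0X_D$, this is at most $-(1-2\delta)f<0$.

It remains to show that *all* beliefs with $\mathcal F_x\le-(1-2\delta)f$ are accurate. Let $e_a$ be the probability that $|w|\le1/2$ at $\xi^a$, which is the same in both cliques. Where $|w|>1/2$, we have for every $i$

$$R_\mu\ge cV\ge c\sin^2(\xi_i-\theta_*)\ge c\,y(m_i),$$

with $c$ decreasing as needed. Markov's inequality in the mixture therefore gives

$$(T-1)q_a\le\Pr[y_0>1/T]\le e_a+CTz_a.$$

Insert this in (16), and let $e$ and $z$ be the averages of $e_a$ and $z_a$ over $a$. For small $\kappa_0$, since $T/(T-1)\le1+\delta$,

$$\mathcal F_x\ge\frac\epsilon8z-(1+\delta)^3f\,e.\tag{19}$$

Thus $\mathcal F_x\le-(1-2\delta)f$ forces $e\ge1-5\delta$ and $z\le C\kappa_0$.

On the compact set where $|w|\le1/2$, every zero of $R_+(\xi(\vartheta))+\Delta(\vartheta)$ has $|\cos2\vartheta_l|\le\delta$ for all $l$. Hence $|\cos2\vartheta_l|\le2\delta+C(R_++\Delta)$ on that set. Since $\langle S_l^a\rangle_{b_l}=E_+\cos2\vartheta_l^a$, we conclude that

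$$\frac1x\sum_a|\langle S_l^a\rangle_{b_l}|\le(1-e)+2\delta+Cz\le8\delta.$$

Together with (b), this proves (ii) and completes the proof of the theorem.

Two consequences follow. The first concerns the choice of $x$. By the Davis–Putnam–Robinson–Matiyasevich theorem [11], there is an integer polynomial $D(n_0,n_1,\dots,n_r)$ for which no algorithm decides, given $n_0$, whether a zero exists in positive integers $n_1,\dots,n_r$. Here $r$ and $d$ are fixed, so the theorem produces a computable sequence of systems with the same $N$.

*No algorithm decides, for these systems, whether $\Phi_x<\Phi_1$ for some positive integer $x$. Moreover, for every computable rule assigning a positive integer to each system, there is a system that is in case (i) for all $x$ up to that integer, but in case (ii) for all large $x$.*

The first assertion is immediate. If the second failed, the rule would exceed $X_D\ge h$ whenever a solution exists, and a finite search would decide solvability. Since $N$ is fixed, $Z$ and the exact marginals are readily computable. The undecidability belongs to the approximation scheme.

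The second consequence concerns sparse, locally tree-like systems. Take $n$ copies of each clique and each spin. For every $l$, use the copies of $S_l$ to match the copies of $\psi_+$ to those of $\psi_-$ by an independent uniform permutation. Let $Z_n$ be the partition function of this random cover.

Vontobel's theorem [4] states that $\limsup_n n^{-1}\ln EZ_n$ is minus the minimum Bethe free energy, for any finite alphabets and nonnegative evidences. Applied to the replicated system, it gives

$$\limsup_{n\to\infty}\frac1n\ln E\,Z_n^x=-x\Phi_x.$$

*It is therefore undecidable whether all integer moments in these ensembles have the annealed growth rate $-x\Phi_1$.*

Statement (i) involves no ansatz. For integer $x\le X_D$, it excludes a lower free energy for the beliefs of any fixed point of SP, or of the generalized SP of ref. [2] at any level of replica symmetry breaking. It does not exclude stationary points of higher free energy. Statement (ii) shows that RS beliefs suffice for the improvement, but does not assert that the SP iteration finds them.

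In summary, for Ising systems with many-spin interactions, an integer number of replicas can improve the marginals at the global Bethe minimum by an amount of order one. In the systems constructed here, the number of replicas needed is given by (3) up to a constant factor, and it has no computable bound. Whether a similar result holds for cliques of two or three spins, or for SP at a fixed $0<x<1$, is left for future work.

## Appendix A: Bounds for the Counters

We prove (6) and (7). The first step shows that the counters are nearly integers. Let $\zeta_j$ be the distance from $s_j$ to $\{0,1\}$, so that $\zeta_j^2\le4U$. Dropping the index, $y'=(y+s)/(1+y)$ is within $\zeta$ of either $y/(1+y)$ or $1$.

The function $v(y)=y^3\sin(\pi/y)$, with $v(0)=0$, satisfies

$$|v'(y)|\le Cy\ \text{ on }[0,L],\qquad v\Big(\frac y{1+y}\Big)=-\frac{v(y)}{(1+y)^3},\qquad v(1)=0.$$

In the first case, $|v(y')|\le|v(y)|/(1+y)+C\zeta(y+\zeta)$, and hence

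$$v(y')^2\le\Big(1-\frac y{1+L}\Big)v(y)^2+C\zeta y|v(y)|+C\zeta^2\le\Big(1-\frac y{2(1+L)}\Big)v(y)^2+C\zeta^2.$$

In the second case $|v(y')|\le C\zeta$, so the final bound holds again. Take expectations and use $Ev(y')^2=Ev(y)^2$. This gives

$$E\,\Pi\le C\,E\,U,\qquad\text{where }\ \Pi=U+\sum_{j=0}^ry_j^7\sin^2(\pi/y_j).\tag{A.1}$$

The second step shows that a reward not dominated by $\Pi$ requires a solution. For a small constant $0<\eta<1/2$, consider the event

$$\mathcal E=\big\{|s_0-1|\le\eta,\ \ \sqrt\Pi<\eta\,y_0^{d+4}/\|D\|\big\}.$$

Outside $\mathcal E$, either $s_0^2\le U/\eta^2$ or $y_0^{2d+8}\le\|D\|^2\Pi/\eta^2$. In both cases,

$$\Gamma^2\le C\eta^{-2}\|D\|^2\Pi.\tag{A.2}$$

On $\mathcal E$ we have $y_0>0$, and both $|\tilde D|$ and $|Y-\ell y_0|$ are at most $2\eta y_0^{d+4}/\|D\|$. Until $\eta$ is fixed, the constants below are independent of it. For small $\eta$ we get $Y\ge y_0$, and so $y_j\ge y_0/L^{r-1}$ for $1\le j\le r$. Let $n_j$ be a positive integer nearest to $1/y_j$. Since $1/y_j\ge1/L$,

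$$|n_j-1/y_j|\le C|\sin(\pi/y_j)|\le C\sqrt\Pi\,y_j^{-7/2}\le C\eta\,y_0^d/\|D\|.$$

On the segment joining $(1/y_j)$ to $(n_j)$, the $j$th coordinate is at most $(1+L)/y_j$. There the gradient of $D$ has norm at most $C\|D\|Y^{-d}$, and that of the product of the coordinates has norm at most $C/Y$. It follows that

$$|D(n_1,\dots,n_r)|\le\|D\|Y^{-d}|\tilde D|+C\eta\le C\eta,$$

$$\Big|\frac1{y_0}-\ell n_1\cdots n_r\Big|\le\frac{|Y-\ell y_0|}{y_0Y}+\ell\Big|\frac1Y-n_1\cdots n_r\Big|\le C\eta.$$

For small $\eta$, the integer $D(n_1,\dots,n_r)$ must vanish. If $T=\infty$, then $\mathcal E$ is empty, and (A.1) and (A.2) give the claim. Otherwise, on $\mathcal E$ we have $1/y_0\ge T-C\eta$ and $|y_0'-1|\le\eta$. Fix $\eta$ so small that these imply

$$\nu(y_0)=T,\qquad\nu(y_0')=1,\qquad\Gamma^2\le(1+\delta)T^{-2d-8}.\tag{A.3}$$

The last step bounds the probability of $\mathcal E$. Write $\nu=\nu(y_0)$ and $\nu'=\nu(y_0')$. If $|\chi(y_0)-\nu|>1/6$, then $y_0>1/T$ and $|\sin(\pi/y_0)|>1/2$, so $\Pi\ge T^{-7}/4$. Together with (A.1), this proves (7).

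We always have $\chi(y_0')\le\chi(y_0)+1+T^2\zeta_0$. Hence $\nu'\le\nu+1$ unless $|\chi(y_0)-\nu|>1/6$ or $T^2\zeta_0\ge1/3$. These exceptions have probability at most $CT^7EU$. Since $\nu$ and $\nu'$ have the same law, for every $1\le n<T$,

$$\Pr[\mathcal E]\le\Pr[\nu'\le n<\nu]=\Pr[\nu\le n<\nu']\le\Pr[\nu=n]+CT^7EU.$$

Combining this with (A.1)–(A.3) proves (6).

## Appendix B: Construction of the Evidences

Using $u_i^2=1-m_i^2$, write

$$p_\mu=\sum_{I\subseteq\{1,\dots,k\}}p_{\mu,I}(m)\prod_{i\in I}u_i.$$

The polynomials $p_{\mu,I}$ have rational coefficients and degrees bounded independently of $D$. The coefficients of $p_{\mu,\emptyset}-1$ are $O(\epsilon)$, uniformly in $D$. For $I\ne\emptyset$, only $B$ and $V$ contribute. Since $\cos^2(\xi_i-\theta_*)=(1+m_*m_i+u_*u_i)/2$,

$$\frac{2^k}\epsilon p_{\mu,I}=(w-m_*)^2\Big[2A-\prod_{i\notin I}\Big(1-\frac{m_i^2}2\Big)\Big]+(w^2-\omega^2)^2u_*^{|I|}\prod_{i\notin I}(1+m_*m_i).\tag{B.1}$$

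The right side is strictly positive on $[-1,1]^k$ and does not depend on $D$, $\epsilon$ or $\kappa$.

We now use the classical positivity argument of Bernstein and Pólya. In the basis $\binom njt^j(1-t)^{n-j}$, the monomial $t^s$ has coefficients $\binom js/\binom ns=(j/n)^s+O(1/n)$, uniformly in $j$. Applying this in each variable shows that a polynomial strictly positive on a cube has strictly positive coefficients in all such product bases of sufficiently large degrees.

Take $t=\sin^2\xi_i=(1-m_i)/2$. Expand $p_{\mu,I}$ with degree $K/2-1$ for $i\in I$ and degree $K/2$ for $i\notin I$, and substitute $u_i=2\cos\xi_i\sin\xi_i$. This gives

$$p_\mu=\sum_{j_1,\dots,j_k=0}^K\psi_\mu[j_1,\dots,j_k]\prod_i\binom K{j_i}\cos^{K-j_i}\xi_i\,\sin^{j_i}\xi_i.\tag{B.2}$$

Each coefficient arises from the single set $I=\{i:j_i\text{ odd}\}$. Fix an even $K\ge8$ so large that the expansions exist and all coefficients with $I\neq\emptyset$ are positive. Those with $I=\emptyset$ are at least $c$ for small $\epsilon$.

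Define $\psi_\mu(\boldsymbol S)=\psi_\mu[j_1,\dots,j_k]$, where $j_i$ counts the negative spins in group $i$. These evidences are positive, rational and computable from $D$, and (a) holds by (B.2).

Write $\psi_\mu=\psi^0-\epsilon\psi_\mu^1$, where $\psi^0$ corresponds to $p=1$ and $|\psi_\mu^1|\le C$. The evidence $\psi^0$ is invariant under reversal of all spins and equals $1$ on both constant configurations. At $\epsilon=0$, therefore, $Z\ge2$ and every exact magnetization vanishes. This gives (b) for small $\epsilon$.

For (c), write correspondingly $\Psi_\mu=\Psi^0-\epsilon\Psi^1_\mu$. A symmetric multilinear form is determined by its diagonal. Thus $\Psi^0$ is a product over groups, in which each factor is the average of $\prod_{\{l,l'\}}\cos(\theta_l-\theta_{l'})$ over the perfect matchings of that group. A given pair occurs in a fraction $1/(K-1)$ of the matchings, and $0\le\cos t\le1-t^2/3$ for $|t|\le\pi/2$. Hence

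$$\Psi^0(\theta)\le1-c|\theta-\bar\theta|^2,$$

where $\bar\theta$ replaces each angle by the mean over its group.

By symmetry within groups, the linear term in the Taylor expansion of $\Psi^1_\mu(\theta)$ about $\bar\theta$ vanishes. The remainder is at most $C|\theta-\bar\theta|^2$. Put $\bar\xi=\xi(\bar\theta)$ and $\Omega=|\theta-\bar\theta|^2+|\theta-\vartheta|^2$. Using $-\ln\Psi\ge1-\Psi$, we obtain for small $\epsilon$

$$-\ln\Psi_\mu(\theta)+\tfrac14|\theta-\vartheta|^2\ge c\,\Omega+\epsilon\big[Q_\mu(\bar\xi)-\kappa\Gamma_\mu(\bar\xi)^2\big].\tag{B.3}$$

Finally, $Q_\mu$ is nonnegative on all of $\mathbb R^k$ and has bounded second derivatives. So $|\nabla Q_\mu|^2\le CQ_\mu$, and $\sqrt{Q_\mu}$ is Lipschitz, as is $\Gamma_\mu$. With $\xi=\xi(\vartheta)$, we have $|\xi-\bar\xi|^2+\Delta(\vartheta)\le C\Omega$. Therefore

$$Q_\mu(\bar\xi)-\kappa\Gamma_\mu(\bar\xi)^2\ge\tfrac12Q_\mu(\xi)+\Delta(\vartheta)-(1+\delta)\kappa\Gamma_\mu(\xi)^2-C\Omega.$$

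Substituting this in (B.3) and taking $\epsilon$ small proves (11).
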